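\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Distributed Online Learning with Many Outputs:\\ Sharp Thresholds for Intrinsic Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized learners exchange parameters with a few neighbors, and the resulting mixing is often credited with hiding their data. \citet{Yan10} proved such a statement for unstructured gradients. We determine when the protection survives for a model with $h$ outputs, trained on $b$ fresh examples per learner and round. The answer is a network flow. Let every honest learner send flow to a curious coalition, with unit capacity at each learner. Let $\phi_i$ be the max-min fair rate of learner $i$, and let $\Gamma=1/\min_i\phi_i$. For generic weights and nondegenerate high-dimensional data, a passive coalition reconstructs every gradient of every learner exactly, with polynomially many arithmetic operations, as soon as $h/b\ge\Gamma+1$. This is impossible if $h/b<\Gamma$. Learner by learner, the threshold for a perfect membership test is exactly $h/b=1/\phi_i$. The full reconstruction also works on arbitrary sequences of strongly connected directed graphs. Above the threshold, distance gives no protection, and adding links can only lower the threshold $\Gamma$.
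\end{abstract}

\section{Introduction}

Privacy is a standard argument for learning without a server. Each participant keeps its examples, takes gradient steps on them, and averages its parameters with those of its neighbors. A curious participant sees only a few parameter sequences, in which the gradients of the whole network have been blended.

\citet{Yan10} made this argument precise. They viewed the algorithm as a linear system driven by unknown gradients, and showed that one node can invert it only if it hears directly from all the others. They concluded that networks of connectivity greater than one are \emph{intrinsically} private, and conjectured the same for networks that change over time. Later passive attacks either target a neighbor whose incoming messages the attacker also sees \citep{Pas23}, or reach farther when the private values stay nearly constant over many rounds \citep{ElM24}. Neither contradicts the counting argument behind intrinsic privacy: with fresh data in every round, unknown gradients accumulate faster than observations.

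That count ignores the structure of a gradient. If the model multiplies its input by an $n\times h$ matrix, as do multi-class classifiers, multi-output regressors and networks with a dense first layer, then the gradient on $b$ examples has rank at most $b$. We answer two questions for such models. The first is for which networks and which $h$ a coalition can recover all gradients. The second is which individual learners are exposed when it cannot.

Our contributions are as follows.
\begin{itemize}
\item We locate the threshold for full reconstruction between $h/b=\Gamma$ and $h/b=\Gamma+1$, where $\Gamma$ is the vertex congestion toward the coalition. The attack is passive, uses only linear algebra, and needs no relation between the gradients of different rounds. It also applies to time-varying directed networks.
\item We give each learner an exact threshold: the reciprocal of its max-min fair share of the capacity toward the coalition.
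\item The results above need a large input dimension. For a network of $m$ learners with $n,h\ge 2bm$, we give a closed-form attack that uses the messages of a single neighbor. For an attacker of bounded degree, this condition on $n$ and $h$ is necessary up to a constant factor.
\end{itemize}

\section{Preliminaries}

\textbf{Notation:} There are $m\ge2$ learners. A nonempty proper subset $M$ is the curious coalition, and $V$ is the set of the other learners. We write $\otimes$ for the Kronecker product, $P^+$ for the pseudoinverse, and $\phi(S)=\sum_{i\in S}\phi_i$.

\textbf{Communication Graphs and Weights:} In round $t$, learner $j$ gives weight $(A_t)_{ij}$ to the parameters of learner $i$. The weight is positive if $i=j$ or if $i\to j$ is an edge in that round, and is zero otherwise. We treat two settings.
\begin{itemize}
\item[(F)] The graph is fixed, undirected and connected, and $A_t=A$ is symmetric and doubly stochastic.
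\item[(V)] The graphs form an arbitrary sequence of strongly connected directed graphs, and the columns of each $A_t$ sum to one.
\end{itemize}
``Almost all weights'' refers to the uniform measure on the admissible matrices, and in (V) to its product over the rounds. Let $O_t$ be the set of learners in $V$ with an edge into $M$ in round $t$. We drop the subscript when the graph is fixed.

\textbf{Cuts and Fair Shares:} For $S\subseteq V$, let $\cut(S)$ be the largest number of vertex-disjoint paths inside $V$ from $S$ to $O$, where a single vertex counts as a path. By Menger's theorem, this is also the size of a smallest set meeting all such paths. The function $\cut$ is submodular, and is positive on nonempty sets. The \emph{congestion} is
\begin{align}
\Gamma=\max_{\emptyset\ne S\subseteq V}\frac{|S|}{\cut(S)} .
\end{align}
In (V), $\Gamma$ denotes the largest congestion of any round.

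Rates $\phi\in\RR_{\ge0}^V$ are \emph{feasible} if $\phi(S)\le\cut(S)$ for all $S$. Equivalently, each learner $i$ can send $\phi_i$ units of flow to $M$ with no learner in $V$ handling more than one unit. A set is \emph{tight} if $\phi(S)=\cut(S)$. The \emph{max-min fair} rates \citep{Meg74,Fuj80} are obtained by raising all rates together from zero, and freezing a learner as soon as it belongs to a tight set. From now on $\phi$ denotes these rates. Unions of tight sets are tight by submodularity, so
\begin{align}\label{eq:tight}
\{j:\phi_j<\theta\}\ \text{ and }\ \{j:\phi_j\le\theta\}\ \text{ are tight for every }\theta .
\end{align}
Also $\min_i\phi_i=1/\Gamma$.

\section{Distributed Online Learning with Many Outputs}

Learner $i$ holds a matrix $W_t^i\in\RR^{n\times h}$. The loss on an example with input $x\in\RR^n$ depends on $W$ through $W^\top x$. Its gradient is therefore $x\delta^\top$, where the \emph{residual} $\delta\in\RR^h$ is the derivative of the loss with respect to $W^\top x$. Each learner uses $b$ new examples per round and runs the algorithm of \citet{Yan10} without projection:
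\begin{align}\label{eq:update}
W_{t+1}^j=\sum_i (A_t)_{ij}W_t^i-\eta_tG_t^j,\qquad G_t^j=\sum_{l=1}^b x_{t,l}^j(\delta_{t,l}^j)^\top,\qquad \eta_t>0 .
\end{align}
The \emph{view} of the coalition consists of the matrices $W_t^i$ with $i\in O_t\cup M$.

We assume the following throughout. 1) The coalition follows the algorithm, and knows the weights, the step sizes and the initial parameters. 2) Arithmetic is exact. 3) $n,h\ge b$. 4) The data are \emph{nondegenerate} in this sense: order the examples by round, then by learner, then by position in the batch. Conditionally on all earlier examples, an input lies in any given proper subspace of $\RR^n$ with probability zero, and its residual lies in any given proper subspace of $\RR^h$ with probability zero.

The first two assumptions are those of \citet{Yan10}. The last one asks for no independence or stationarity, and it lets the residual depend on the input and on the current model. Appendix~\ref{app:nondeg} verifies it for least squares and for multinomial logistic regression. For the first layer of a neural network, it is a hypothesis on the backpropagated vector. It is preserved by clipping the gradient of each example.

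Our impossibility statements exhibit other inputs and residuals that produce the same view. For the least squares loss $\frac12\|W^\top x-y\|^2$, every such alternative comes from an actual data sequence, with labels $y=W^\top x-\delta$.

\section{Privacy and Congestion of Communication Graphs}

Consider the path $M-P-Q$ with $b=1$. After subtracting known terms, a message from $P$ contains a weighted sum of a gradient of $P$ and a gradient of $Q$. A matrix of rank two splits into rank-one terms in infinitely many ways, so this sum does not identify them. For the same reason, a server that sees only the sum of the gradients in each round cannot separate them by rank. In the network, however, the next message of $P$ contains the \emph{same} two gradients in a \emph{different} ratio, along with newer ones. Gossip thus supplies many mixtures of each gradient. The question is whether they arrive fast enough to keep up with the new data.

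\subsection{Full Reconstruction}

\begin{theorem}\label{thm:full}
\begin{itemize}
\item[(i)] In setting (F) or (V), suppose that
\[
h\ge b(\Gamma+1)\qquad\text{and}\qquad n\ge 25\,b\,\Gamma^2m^3 .
\]
For almost all weights, with probability one, Algorithm~\ref{alg:attack} recovers $G_t^i$ for every $i\in V$ and every $t$. It uses only the part of the view within $O(\Gamma^2m^2)$ rounds of $t$, and a number of arithmetic operations polynomial in $m$, $n$ and $h$.
\item[(ii)] Suppose that the graph is the same in all rounds and that $\min\{n,h\}<b\Gamma$. For all weights, with probability one, a different sequence of gradients of rank at most $b$ produces the same view.
\end{itemize}
\end{theorem}

When $b=1$, a gradient gives the input up to scale, and gives it exactly if the inputs have a known nonzero constant coordinate. When $h=b=1$, part (ii) says that full reconstruction requires $\Gamma=1$, that is, $O=V$. This is the condition of \citet{Yan10}.

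To describe the attack, let $B_t$ be the $V\times V$ submatrix of $A_t$. A \emph{source} is a pair $e=(i,s)$ with $i\in V$ and $s\ge2$. It stands for the increment $E_e=-\eta_{s-1}G_{s-1}^i$ that enters $W_s^i$. For any pair $e=(i,s)$ with $s\ge1$, the \emph{signature} $c_e$ lists the weights with which $W_s^i$ reaches the coalition:
\[
c_e(j,u)=(B_sB_{s+1}\cdots B_{u-1})_{ij}\quad\text{for }u\ge s,\ j\in O_u,
\]
and $c_e(j,u)=0$ for $u<s$. An empty product is the identity.

Fix a window $[p,q]$ of rounds, and let $\Ecal$ be the set of sources with times in $(p,q]$. From each $W_u^j$ with $u\in[p,q]$ and $j\in O_u$, subtract the known contribution of the matrices that $M$ sent during the window. Placing the results side by side gives, by \eqref{eq:update},
\begin{align}\label{eq:Y}
Y=\sum_{i\in V}c_{(i,p)}^\top\otimes W_p^i+\sum_{e\in\Ecal}c_e^\top\otimes E_e ,
\end{align}
with the signatures restricted to the window. If $p=1$, subtract the first sum and put $\Pi=I$. Otherwise let $\Pi$ project orthogonally onto the complement of the restricted vectors $c_{(i,p)}$, and multiply $Y$ on the right by $\Pi\otimes I_h$. In both cases the coalition obtains
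\begin{align}\label{eq:Ybar}
\bar Y=\sum_{e\in\Ecal}\bar c_e^\top\otimes E_e,\qquad \bar c_e=\Pi c_e .
\end{align}

\begin{algorithm}[t]
\caption{Reconstruction of the source $e=(i,s)$}\label{alg:attack}
\begin{algorithmic}[1]
\STATE Put $N=\lfloor 6\Gamma^2m\rfloor$ and $L=Nm$.
\STATE Form $\bar Y$ and the vectors $\bar c_f$ for the outer window $[\max\{1,s-2L-1\},\,s+2L]$.
\STATE Form $\bar Y'$ and the vectors $\bar c_f'$ for the inner window $[\max\{1,s-L-1\},\,s+L]$.
\FOR{each source $f$ of the inner window}
\STATE $\Dcal_f\leftarrow\{v\in\RR^h:\ \bar c_f\otimes v\text{ lies in the row space of }\bar Y\}$.
\ENDFOR
\STATE Solve $\bar Y'=\sum_f(\bar c_f')^\top\otimes E_f'$ for matrices $E_f'$ with rows in $\Dcal_f$.
\STATE \textbf{Output:} $E_e'$.
\end{algorithmic}
\end{algorithm}

The algorithm first finds the span of each batch of residuals, after which the problem is linear. It needs the initial parameters only for the first $2L+1$ rounds. The proof, given in the appendix, reduces its success to one inequality: $k$ signatures that span $r$ dimensions satisfy $k-1\le(\Gamma+1)(r-1)$. Congestion gives this inequality when $r$ is large. The weight that each learner puts on its own parameters gives it when $r$ is small.

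The theorem reverses the role of connectivity. If $M$ is one node of a $\kappa$-connected graph, then $\cut(S)\ge\min\{|S|,\kappa\}$, so $\Gamma\le(m-1)/\kappa$. Equality holds if the graph is also $\kappa$-regular, as for cycles, toroidal grids and hypercubes. If the graph of every round is 2-connected, then $h\ge b(m+1)/2$ outputs suffice in high dimension. Read as a statement about the data of convex learning problems, the conjecture of \citet{Yan10} on time-varying networks is therefore false.

\subsection{Partial Reconstruction}

Below the threshold of Theorem~\ref{thm:full}, some learners may still be exposed. Call an input \emph{undetermined} if it can be replaced by an arbitrary vector of $\RR^n$ without changing the view, provided that other inputs are adjusted. All residuals are kept fixed.

\begin{theorem}\label{thm:partial}
In setting (F), let $L'=4bm^6$. For almost all weights, with probability one, the following hold for every $i\in V$.
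\begin{itemize}
\item[(i)] If $h\phi_i>b$, then every input used by learner $i$ in a round $t>L'$ lies in the span of the columns of the matrices that the coalition sees in rounds $t-L',\dots,t+L'+1$.
\item[(ii)] If $h\phi_i<b$, then among the $b\tau$ inputs used by learner $i$ in any $\tau$ consecutive rounds, all but at most $\lfloor h\phi_i\rfloor\tau+hm$ are undetermined.
\end{itemize}
\end{theorem}

If $n>hm(2L'+2)$, the span in (i) is a proper subspace, and a fresh input avoids it with probability one. The coalition then has an error-free membership test, which requires no knowledge of the graph, the weights or the loss. For $b=1$ the transition is complete: if $h\phi_i<1$, then all but $hm$ of the inputs that learner $i$ ever uses are undetermined.

A learner is thus protected by the traffic that shares its bottleneck. In a $\kappa$-regular, $\kappa$-connected graph with one curious node, all fair rates equal $\kappa/(m-1)$, so the nearest and the farthest learners have the same threshold. Take the hypercube on 256 nodes, with $b=1$ and $n$ large. For $h\le31$, every learner is protected in the sense of (ii). For $h\ge32$, the membership test works against everyone. For $h\ge33$, every gradient can be reconstructed.

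\subsection{Reconstruction from One Neighbor}

With somewhat more outputs, a linear input dimension suffices. Fix $o\in O$. For each learner $i$ in the component of $o$ in the graph induced on $V$, let $d_i$ be its distance to $o$ in that graph. Let $m_u$ be the number of these learners with $d_i\le u$.

\begin{theorem}\label{thm:one}
In setting (F), suppose that $\min\{n,h\}\ge2b\,m_u$. For almost all weights, with probability one, the coalition can compute every $G_t^i$ with $t+d_i\le u$ from its own parameters and $W_1^o,\dots,W_{u+2}^o$, using polynomially many arithmetic operations. In particular, if $\min\{n,h\}\ge2b(m-1)$, then one neighbor in each component of $V$ reveals all gradients.
\end{theorem}

A single curious node of degree $k$ has $\Gamma\ge(m-1)/k$. By Theorem~\ref{thm:full}(ii), the last condition is therefore necessary up to a factor $2k$. For $b=1$, a $512\times512$ matrix meets it on every connected network of 256 learners.

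\section{Related Works}

\citet{Yan10} based their analysis on the generic rank of structured linear systems \citep{Dio03}, which we also use. \citet{Pas23} recover the gradient of a neighbor whose closed neighborhood is contained in that of the attacker. This can happen in a 2-connected graph, such as a cycle with a chord forming a triangle, so connectivity alone is insufficient even for $h=1$. \citet{ElM24} reconstruct the values of distant nodes in gossip averaging. They extend the attack to gradient descent by treating each gradient as a constant plus a perturbation. \citet{Dek25} study reconstruction from repeated neighborhood sums. To our knowledge, no earlier result recovers fresh, unrelated gradients of all learners exactly, or identifies the threshold at which this becomes possible.

The low rank of dense-layer gradients is a familiar source of leakage in federated learning. \citet{Pho18} read a single input from its gradient. \citet{Kar23} and \citet{Dim24} separate a batch by using statistical independence and the sparsity caused by ReLU units, respectively. \citet{Pet24} test candidate inputs against the span of a gradient, which is the test used in Theorem~\ref{thm:partial}. In our attacks, the separation comes from the network itself.

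Equation~\eqref{eq:Ybar} is a tensor decomposition with one known factor. Looking for product vectors in the row space of an unfolding is an established technique \citep{DeL06,Joh23}, and Theorem~\ref{thm:one} uses Jennrich's method \citep{Har70,Leu93}. That generic linear mixing achieves the minimum cut is the principle of random network coding \citep{Ho06}. What is new here is the analysis of the linear dependencies among signatures, for an unending stream of sources and even for fixed symmetric weights, and the thresholds that result.

A separate line of work adds noise to obtain differential privacy in networks \citep{Cyf22,All24,Gha25}. Our results concern the unmodified algorithm and do not affect those guarantees.

\section{Discussion}

Mixing hides a learner's data only while the network lacks the capacity to deliver them. A message has $nh$ entries, and a batch of inputs has $nb$. Widening the model therefore raises the capacity of every link without adding any inputs to hide.

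The results have several limits. They assume exact arithmetic, and we give no bound on conditioning, which can be poor for distant learners. They exclude projection and do not cover special weights such as uniform ones. The powers of $m$ in Theorems~\ref{thm:full} and~\ref{thm:partial} are not optimized. Full reconstruction in the range $\Gamma\le h/b<\Gamma+1$, and the boundary case $h\phi_i=b$, are left open. Finally, the impossibility statements say only that the view is ambiguous. They are not differential privacy guarantees, and prior knowledge of the data may remove the ambiguity.

\appendix
\section{Ranks of Signatures}

We absorb the factors $-\eta_t$ into the residuals and write $E_e=\sum_{l=1}^bx_{e,l}\delta_{e,l}^\top$. By nondegeneracy, any $n$ or fewer specified inputs are almost surely independent, and so are any $h$ or fewer specified residuals. Only countably many null sets of weights and of data will be excluded.

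For a finite set $U$ of sources, let $r_\infty(U)$ be the dimension of the span of their unrestricted signatures. If all their times are at most $q$, then from round $q$ on each signature is a combination of the vectors $c_{(j,q)}$, $j\in V$. Hence
\begin{align}\label{eq:trunc}
\text{restricting them to rounds $\le q$ lowers their rank by at most $m$.}
\end{align}

\subsection{Lemmas}

We use Rado's theorem on independent transversals \citep{Rad42} in its standard deficiency form. If $L_1,\dots,L_k$ are finite-dimensional subspaces, then the largest rank of vectors $v_1\in L_1,\dots,v_k\in L_k$ is $\min_{J\subseteq[k]}\big(\dim\sum_{j\in J}L_j+k-|J|\big)$.

\begin{lemma}\label{lem:rado}
Let $\Ecal$ be a finite set of sources. Attach to each $e\in\Ecal$ a vector $a_e$ that does not depend on the data, and let $r(U)$ be the rank of $\{a_e:e\in U\}$. Almost surely, the vectors $a_e\otimes\delta_{e,l}$ have rank
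\[
\min_{U\subseteq\Ecal}\big(h\,r(U)+b\,|\Ecal\setminus U|\big).
\]
\end{lemma}
\begin{proof}
Rado's theorem, applied to $b$ copies of each subspace $a_e\otimes\RR^h$, shows that this is the largest possible rank. Choose a minor of that size that is not identically zero. It is a nonzero multilinear form in the residuals involved. Substitute them in the order of the examples. At each step, the values that make the remaining form vanish identically form a proper subspace determined by earlier examples. The next residual avoids it almost surely.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $F_j(z)$, $j\in V$, be row vectors of rational functions, and let $U$ be a finite set of pairs $(j,s)$. Let $S_k$ be the set of learners that occur at least $k$ times in $U$. The vectors $z^sF_j(z)$, $(j,s)\in U$, have real rank at least $\sum_{k\ge1}\rank_{\RR(z)}\{F_j:j\in S_k\}$.
\end{lemma}
\begin{proof}
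The sets $S_k$ are nested. By extending bases from the smallest to the largest, choose a set $I$ with independent rows $F_j$ such that $I\cap S_k$ is a basis of $S_k$ for all $k$. There are $\sum_k|I\cap S_k|$ pairs of $U$ at learners of $I$. A real dependency among their vectors would be a dependency with polynomial coefficients among the rows indexed by $I$.
\end{proof}

In setting (F), write $B=B_t$, and let $T_j(z)$ be row $j$ of $(I-zB)^{-1}$, restricted to the columns in $O$. The signature of $(j,s)$ has generating function $z^sT_j(z)$. The admissible matrices are $A=I-Q$, where $Q$ is a weighted Laplacian whose edge weights range over an open set. To show that a polynomial in the weights is nonzero almost everywhere, it suffices to find any real edge weights, zeros allowed, at which it is nonzero.

\begin{lemma}\label{lem:cut}
(a) In setting (F), for almost all weights, $\rank_{\RR(z)}\{T_j:j\in S\}=\cut(S)$ for all $S\subseteq V$.

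(b) If the graph is the same in all rounds, then for all weights, the sources at learners of $S$ in $\tau$ consecutive times have $r_\infty\le\tau\cut(S)+m$.
\end{lemma}
\begin{proof}
Let $C$ be a set of size $\cut(S)$ that meets every path from $S$ to $O$. Split each walk from $S$ to $O$ at its first visit to $C$. This expresses each $T_j$, $j\in S$, as a rational combination of the rows indexed by $C$, which gives the upper bound in (a). It also expresses the signatures in (b), restricted to their $\tau$ times, through the $\tau|C|$ signatures at $C$. Now \eqref{eq:trunc} gives (b).

For the lower bound in (a), take $\cut(S)$ disjoint paths from $S$ to $O$. Give weight one to their edges and zero to all other edges. The submatrix of $(I-zB)^{-1}$ indexed by their first and last vertices is then diagonal, with nonzero diagonal entries.
\end{proof}

\begin{lemma}\label{lem:sig}
In setting (F) or (V), for almost all weights, the following hold.
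\begin{itemize}
\item[(S1)] $|U|\le\Gamma\,r_\infty(U)$ for every finite set $U$ of sources.
\item[(S2)] $|U|\le r_\infty(U)^2$ for every finite set $U$ of sources.
\item[(S3)] If a combination of signatures of pairs with times at most $s$ vanishes in rounds $s,\dots,s+m-1$, then it vanishes in all later rounds.
\end{itemize}
\end{lemma}
\begin{proof}[Proof in setting (F)]
From round $s$ on, a combination as in (S3) is $v^\top B^{u-s}$ restricted to $O$, for some $v$. So (S3) follows from the Cayley--Hamilton theorem. Lemmas~\ref{lem:shift} and~\ref{lem:cut}(a) give
\begin{align}\label{eq:layers}
r_\infty(U)\ge\sum_{k\ge1}\cut(S_k).
\end{align}
Since $\sum_k|S_k|=|U|$, this proves (S1). It also shows that no learner occurs more than $r_\infty(U)$ times in $U$. For (S2), it remains to show that sources $(i,s_i)$ at distinct learners have independent signatures.

Let $s\ge\max_i s_i$. From round $s$ on, these signatures are the outputs generated by the states $v_i^\top=\text{row $i$ of }B^{s-s_i}$. These states are independent when all edge weights are zero, and hence for almost all weights. So it suffices to find weights for which every nonzero state generates a nonzero output, since this too is witnessed by a minor. As $B$ is symmetric, the condition means that no eigenvector of $B$ vanishes on $O$.

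Take a spanning tree of each component of $V$, rooted at a vertex of $O$. Give weight one to one edge from each root to $M$, and weight zero to all other edges outside the trees. The trees decouple, so consider one of them. We add its vertices one at a time, keeping the property that no eigenvector of its block $Q_0$ of the Laplacian vanishes at the root. This holds for the root alone, and it implies that the eigenvalues of $Q_0$ are simple. They are positive because of the edge to $M$. Attaching a leaf with a small positive weight perturbs the matrix $Q_0\oplus0$, whose eigenvalues are simple. The old eigenvectors keep nonzero root entries by continuity. The new one belongs to the smallest eigenvalue, so it is strictly positive by the Perron--Frobenius theorem.
\end{proof}

\begin{proof}[Proof in setting (V)]
Form the graph on pairs $(j,u)$, $j\in V$, with an arc $(j,u)\to(k,u+1)$ whenever $(B_u)_{jk}>0$. Call $(j,u)$ observed if $j\in O_u$. Suppose that $k$ disjoint paths lead from a finite set $U$ to observed vertices. Let each non-initial vertex of these paths give weight one to its predecessor, and let every other learner, in every round, give weight one to itself. These weights lie in the closure of the admissible set. Order the paths by starting time. The matrix of signature entries from first to last vertices is then triangular with unit diagonal. So the signatures of $U$ have rank at least $k$ for almost all weights. By Menger's theorem, their rank is at least $|C|$ for some set $C$ separating $U$ from the observed vertices. The same holds within any finite range of rounds.

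Let $C_u$ be the set of learners $j$ with $(j,u)\in C$. Let $Z_u$ be the set of learners $j$ for which $(j,u)$ can be reached from $U$ by a path avoiding $C$. Then $Z_u\cap O_u=\emptyset$. Let $\partial Z_u\subseteq V$ be the set of out-neighbors of $Z_u$ outside $Z_u$ in round $u$. In that round $\cut(Z_u\cup\partial Z_u)\le|\partial Z_u|$. Together with the self-loops, this gives
\begin{align}\label{eq:grow}
|Z_u|\le(\Gamma-1)|\partial Z_u|,\qquad |Z_{u+1}|+|C_{u+1}|\ge|Z_u|+|\partial Z_u| .
\end{align}
In particular, $\partial Z_u$ is nonempty whenever $Z_u$ is.

First take an unbounded range of rounds. As $C$ is finite, \eqref{eq:grow} forces $Z_u$ to be eventually empty. Summing gives $\sum_u|\partial Z_u|\le|C|$. Hence $|U|\le\sum_u|Z_u|+|C|\le\Gamma|C|$, which proves (S1). Every learner that occurs in some $Z_u$ also occurs in $C$, since its self-loops must eventually be cut. At each time with $Z_u\cup C_u\ne\emptyset$, we have $|Z_u|+|C_u|\ge|Z_{u-1}|+1$. Summing shows that there are at most $|C|$ such times. So $U$ involves at most $|C|$ learners and at most $|C|$ times, which proves (S2).

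For (S3), take $U=V\times\{s\}$ and the rounds $s,\dots,s+m-1$. If some $Z_u$ in this range is empty, then the self-loops of every learner are cut, so $|C|\ge|V|$. Otherwise \eqref{eq:grow} gives $|V|\ge|Z_{s+m-1}|\ge|V|+m-1-|C|$, and again $|C|\ge|V|$. So the vectors $c_{(j,s)}$ are independent on these rounds. From round $s$ on, a combination as in (S3) is a combination of these vectors, and so it is zero.
\end{proof}

The next lemma transfers these properties to a finite window.

\begin{lemma}\label{lem:window}
Assume (S1)--(S3), and let $N$ and $L$ be as in Algorithm~\ref{alg:attack}. For a window $[p,q]$ with source set $\Ecal$, let $r(U)$ be the rank of $\{\bar c_f:f\in U\}$. Let $e=(i,s)\in\Ecal$ satisfy $s+L\le q$, and either $s-L>p$ or $p=1$. Then every $U\subseteq\Ecal$ containing $e$ has a subset $U_0$ containing $e$ with
\[
|U_0|-1\le(\Gamma+1)\big(r(U)-r(U\setminus U_0)-1\big).
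\]
\end{lemma}
\begin{proof}
Restriction to the window and the projection $\Pi$ each lower the rank by at most $m$. So $r(U)\ge|U|/\Gamma-2m$ by (S1). Since $N\ge\Gamma(\Gamma+1)(2m+1)$, the choice $U_0=U$ works when $|U|\ge N$.

Suppose that $|U|<N$. Divide the $L$ times after $s$ into $N$ blocks of length $m$. One of them contains no time of $U$. If $p>1$, choose such a block among the $L$ times before $s$ as well. Let $U_0$ consist of the sources of $U$ between the two blocks, or of all those before the later block if $p=1$.

Consider a relation $\sum_{f\in U}a_f\bar c_f=0$. Then $v_-+v_0+v_+$ vanishes on the window, where $v_0=\sum_{f\in U_0}a_fc_f$, the vector $v_+$ collects the later sources, and $v_-$ collects the earlier sources and a combination of the $c_{(j,p)}$. If $p=1$, then $v_-=0$. Otherwise, $v_0$ and $v_+$ vanish through the end of the earlier block. So $v_-$ vanishes on that block, and by (S3) it vanishes afterwards. In both cases it follows that $v_0$ vanishes through the end of the later block. By (S3), $v_0$ is identically zero. This proves
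\[
r(U)-r(U\setminus U_0)=r_\infty(U_0)=:r_0 .
\]
If $r_0\ge\Gamma$, then (S1) gives $|U_0|-1\le\Gamma r_0-1\le(\Gamma+1)(r_0-1)$. If $r_0<\Gamma$, then (S2) gives $r_0\ge1$ and $|U_0|-1\le(r_0+1)(r_0-1)\le(\Gamma+1)(r_0-1)$.
\end{proof}

\section{Proofs of the Reconstruction Results}

\subsection{Proof of Theorem~\ref{thm:full}}

\textbf{Step 1:} Let the window and the source $e$ be as in Lemma~\ref{lem:window}. Let $\Kcal_{-e}$ be the span of the vectors $\bar c_f\otimes\delta_{f,l}$ with $f\ne e$. We show that, almost surely,
\begin{align}\label{eq:isolate}
\bar c_e\ne0\qquad\text{and}\qquad \Kcal_{-e}\cap(\bar c_e\otimes\RR^h)=\{0\}.
\end{align}
The first claim is Lemma~\ref{lem:window} with $U=\{e\}$. By Lemma~\ref{lem:rado}, $\Kcal_{-e}$ has dimension
\[
g=\min_{U'\not\ni e}\big(h\,r(U')+b(|\Ecal\setminus U'|-1)\big).
\]
Apply the same lemma to the vectors $\bar c_f$ modulo $\bar c_e$. It shows that the image of $\Kcal_{-e}$ modulo $\bar c_e\otimes\RR^h$ has dimension
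\[
g'=\min_{U\ni e}\big(h(r(U)-1)+b|\Ecal\setminus U|\big).
\]
Take a minimizer $U$ for $g'$, and put $U'=U\setminus U_0$ with $U_0$ from Lemma~\ref{lem:window}. Since $h\ge b(\Gamma+1)$,
\[
g\le h\,r(U')+b(|U_0|-1)+b|\Ecal\setminus U|\le h(r(U)-1)+b|\Ecal\setminus U|=g' .
\]
So the quotient map is injective on $\Kcal_{-e}$, which proves \eqref{eq:isolate}.

\textbf{Step 2:} The outer window involves at most $bm(4L+1)\le25b\Gamma^2m^3\le n$ inputs, which are almost surely independent. Since $\bar Y=\sum_{f,l}x_{f,l}(\bar c_f\otimes\delta_{f,l})^\top$, its row space is the span of all the vectors $\bar c_f\otimes\delta_{f,l}$. Every source $f$ of the inner window satisfies the hypothesis of Lemma~\ref{lem:window} in the outer window. By \eqref{eq:isolate} for $f$, the space $\Dcal_f$ is exactly the span of $\delta_{f,1},\dots,\delta_{f,b}$.

The true increments therefore solve the linear system in Algorithm~\ref{alg:attack}. Subtract them from any solution. Each row of the difference gives a relation $\sum_f\bar c_f'\otimes v_f=0$ with $v_f\in\Dcal_f$. By \eqref{eq:isolate} for $e$ in the inner window, $v_e=0$. Hence $E_e'=E_e$. All steps are linear algebra on matrices of polynomial size. This proves (i).

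\textbf{Step 3:} For (ii), suppose that $h<b\Gamma$, and choose a nonempty $S$ with $|S|=\Gamma\cut(S)$. Consider the sources at $S$ in $\tau$ consecutive times. By Lemma~\ref{lem:cut}(b), their $b|S|\tau$ vectors $c_e\otimes\delta_{e,l}$ span at most $h(\tau\cut(S)+m)$ dimensions. For large $\tau$ there is thus a nontrivial relation $\sum a_{e,l}\,c_e\otimes\delta_{e,l}=0$. For any $\xi\in\RR^n$, the substitution
\begin{align}\label{eq:swap}
x_{e,l}\ \longmapsto\ x_{e,l}+a_{e,l}\,\xi
\end{align}
leaves \eqref{eq:Y} unchanged on every window $[1,q]$. By induction on the rounds, it leaves the whole view unchanged. The residuals within a batch are almost surely independent, so some gradient changes when $\xi\ne0$. If instead $n<b\Gamma$, exchange the roles of inputs and residuals. \qed

\subsection{Proof of Theorem~\ref{thm:partial}}

\textbf{Step 1:} For (i), we first filter out the learners in $Z=\{j:\phi_j<\phi_i\}$. Put $\ell=m^2$ and $\chi(z)=\det(I-zB)$. The rows $\chi T_j$ are polynomials of degree at most $m-2$. By Cramer's rule, the common right kernel of the rows $T_j$, $j\in Z$, is spanned over $\RR(z)$ by the columns of a polynomial matrix $P_0$ of degree at most $(m-1)(m-2)$. If $Z$ is empty, take $P_0=I$. Let $P=\chi P_0$ and $F_j=T_jP$. Each $F_j$ is a polynomial of degree less than $\ell$, and $F_j=0$ for $j\in Z$. For $S\subseteq V\setminus Z$, Lemma~\ref{lem:cut}(a), feasibility and \eqref{eq:tight} give
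\begin{align}\label{eq:contract}
\rank_{\RR(z)}\{F_j:j\in S\}=\cut(S\cup Z)-\cut(Z)\ge\phi(S)\ge\phi_i|S| .
\end{align}

Let $e=(i,t+1)$, and take the window $[p,q]=[t-L',t+L'+1]$. Regard \eqref{eq:Y} as a series in $z$ indexed by the round. Multiply it by $P\otimes I_h$, and keep the coefficients of degrees $p+\ell,\dots,q$. The terms involving the matrices $W_p^j$ disappear, and so do the sources at $Z$. The result is
\[
\hat Y=\sum_{f\in\Ecal'}\sum_{l}x_{f,l}(\hat c_f\otimes\delta_{f,l})^\top ,
\]
where $\Ecal'$ is the set of sources of the window at learners outside $Z$, and $\hat c_{(j,s)}$ lists the retained coefficients of $z^sF_j$. The columns of $\hat Y$ lie in the span named in the theorem.

\textbf{Step 2:} Let $r$ now denote the rank function of the vectors $\hat c_f$. We claim that every $U\subseteq\Ecal'$ containing $e$ has a subset $U_0$ containing $e$ with
\begin{align}\label{eq:coloop}
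b|U_0|\le h\big(r(U)-r(U\setminus U_0)\big).
\end{align}
Sources with times in $[p+\ell,q-\ell]$ lose no coefficient. By Lemma~\ref{lem:shift} and \eqref{eq:contract}, any $k$ of them have rank at least $\phi_ik$. There are at most $2m\ell$ other sources, so $r(U)\ge\phi_i(|U|-2m\ell)$.

By \eqref{eq:tight}, $\phi_i$ is a fraction with denominator less than $m$. Hence $h\phi_i-b\ge1/m$, and $h\phi_i/(h\phi_i-b)\le2bm$. So $U_0=U$ satisfies \eqref{eq:coloop} whenever $|U|\ge4bm^4$.

Otherwise, since $L'=4bm^4\ell$, there is on each side of $e$ a block of $\ell$ times in $(p,q]$ that contains no time of $U$. Let $U_0$ consist of the sources of $U$ between these blocks. They lose no coefficient, and their vectors have supports disjoint from those of the rest of $U$. Thus $r(U)-r(U\setminus U_0)=r(U_0)\ge\phi_i|U_0|$, which gives \eqref{eq:coloop}.

By \eqref{eq:coloop}, the minimum in Lemma~\ref{lem:rado} is attained at a set that avoids $e$. Deleting the $b$ vectors $\hat c_e\otimes\delta_{e,l}$ therefore lowers the rank by exactly $b$. So each of them lies outside the span of all the other vectors. For each $l$ there is then a vector $\psi$ that has inner product one with $\hat c_e\otimes\delta_{e,l}$ and zero with all the others. It satisfies $\hat Y\psi=x_{e,l}$, which proves (i).

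\textbf{Step 3:} For (ii), let $Z=\{j:\phi_j\le\phi_i\}$, which is tight. Consider the sources at $Z$ that correspond to the given $\tau$ rounds. By Lemma~\ref{lem:cut}(b), their vectors $c_f\otimes\delta_{f,l}$ have rank at most $h\tau\cut(Z)+hm$.

Put $Z'=Z\setminus\{i\}$. Since $b\ge h\phi_j$ for all $j\in Z$, every $S\subseteq Z'$ satisfies
\[
h\cut(S)+b|Z'\setminus S|\ge h\phi(Z')=h\cut(Z)-h\phi_i .
\]
The left side is an integer, so it is at least $h\cut(Z)-\lfloor h\phi_i\rfloor$. For any set $U$ of the sources at $Z'$, sum this inequality over the sets $S_1,\dots,S_\tau$ in \eqref{eq:layers}. Lemma~\ref{lem:rado} then shows that the vectors of the sources at $Z'$ almost surely have rank at least $\tau(h\cut(Z)-\lfloor h\phi_i\rfloor)$.

The vectors of learner $i$ thus add at most $\lfloor h\phi_i\rfloor\tau+hm$ to the rank. All but that many of them occur with a nonzero coefficient in some linear relation. For each of those, the substitution \eqref{eq:swap} moves the input to an arbitrary vector and preserves the view. \qed

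\subsection{Proof of Theorem~\ref{thm:one}}

Let $\alpha_i=(B^{d_i})_{io}$ and $\beta_i=(B^{d_i+1})_{io}$. Both are positive. We first show that the ratios $\beta_i/\alpha_i$ are distinct for almost all weights. Give weight zero to all edges outside a breadth-first tree rooted at $o$. A walk of length $d_i+1$ from $i$ to $o$ then follows the tree path and takes one self-loop. So $\beta_i/\alpha_i$ is the sum of $B_{jj}$ along that path. This is an affine function of the tree weights, and the edges with coefficient $-2$ are exactly those of the path. Different learners therefore have different functions, and $\beta_i\alpha_j-\beta_j\alpha_i$ is a nonzero polynomial for $i\ne j$.

Let $\Fcal_k$ be the set of sources $(i,t+1)$ with $t\ge1$ and $t+d_i=k$. They first affect $o$ in the matrix $W_{k+1}^o$, and $|\Fcal_k|=m_{k-1}$. Let $k\le u$, and suppose that $\Fcal_1,\dots,\Fcal_{k-1}$ have been recovered. Subtracting all known terms from $W_{k+1}^o$ and $W_{k+2}^o$ leaves
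\[
R=\sum_{e=(i,s)\in\Fcal_k}\alpha_iE_e,\qquad
R'=\sum_{e=(i,s)\in\Fcal_k}\beta_iE_e+\sum_{e=(i,s)\in\Fcal_{k+1}}\alpha_iE_e .
\]
Collect the inputs and residuals of these sources as the columns of $X$ and $\Delta$. Each has at most $2bm_u$ columns, and so almost surely has full column rank. We have $R=X\Lambda\Delta^\top$ and $R'=X\Lambda'\Delta^\top$ with diagonal $\Lambda$ and $\Lambda'$, and $\Lambda'$ is invertible. Hence $R(R')^+=X\Lambda(\Lambda')^{-1}X^+$. Let $\pi_i$ be an interpolating polynomial that equals one at $\alpha_i/\beta_i$ and zero at $\alpha_j/\beta_j$ for $j\ne i$. For the source $e\in\Fcal_k$ at learner $i$,
\[
\pi_i\big(R(R')^+\big)\,R=X\,\pi_i\big(\Lambda(\Lambda')^{-1}\big)\,\Lambda\,\Delta^\top=\alpha_iE_e .
\]
This recovers $\Fcal_k$ and completes the induction. \qed

\section{Nondegeneracy of Standard Losses}\label{app:nondeg}

For least squares, $\delta=W^\top x-y$. If $(x,y)$ has a density conditionally on the earlier examples, then so do $x$ and $\delta$.

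For logistic regression with classes $0,\dots,h$, let $w_1,\dots,w_h$ be the columns of $W$, and put $w_0=0$. Assume that $n\ge2$, that each input has a conditional density, and that $w_0,\dots,w_h$ are initially distinct at every learner. The labels may be arbitrary. The residual has entries
\[
\delta_k=\frac{e^{\langle w_k,x\rangle}}{\sum_{j=0}^he^{\langle w_j,x\rangle}}-\mathbf 1[y=k],\qquad 1\le k\le h .
\]
Let $a\in\RR^h$ be nonzero, and put $a_0=0$. The equation $\langle a,\delta\rangle=0$ reads $\sum_{k=0}^h(a_k-a_y)e^{\langle w_k,x\rangle}=0$. While the $w_k$ are distinct, the left side is a nonzero analytic function of $x$ for each $y$. So the equation holds with probability zero.

It remains to check that the $w_k$ stay distinct. Put $\delta_0=0$. After an update, the difference of $w_k$ and $w_{k'}$ has the form $v-\eta_t(\delta_k-\delta_{k'})x$, where $(x,\delta)$ belongs to the last example of the batch and $v$ is determined by earlier examples. Almost surely $\delta_k\ne\delta_{k'}$ and $x$ is not a multiple of $v$. So the difference is nonzero.

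\end{document}
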